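# When Bagging Changes the Order of the Variance of an Empirical Risk Minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Friedman and Hall argued that bagging keeps the linear part of an estimator and suppresses the rest. Buja and Stuetzle found no such effect for U-statistics. We prove a version of the claim for learners that exactly minimize a penalized empirical loss on i.i.d. data. The model, the penalty and the distribution are arbitrary, and the loss need only be square integrable. Resampling is with or without replacement, with resample size proportional to the sample size $N$. Let $V$ be the variance of the loss function fitted to one resample, and Lin the variance of the linear part of its bagged version. The findings are as follows.

- The bagged variance lies between Lin and $CV^{1-\beta}\big(\mathrm{Lin}+(\mathrm{Lev}+V/N)\log^2N\big)^\beta$. Here Lev is the mean squared gap between the in-bag and out-of-bag loss of an observation. The constants $C,\beta>0$ depend only on the sampling fraction.
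- If $\mathrm{Lev}\cdot\log^2N=o(V)$, bagging therefore reduces the variance to $o(V)$ if and only if $\mathrm{Lin}=o(V)$.
- For classification with noisy labels and VC dimension $d$, the variance of the bagged vote is at most $CV^{1-\beta}(\mathrm{Lin}+d\log^5N/N)^\beta$, where $C$ also depends on the noise level.
- The term Lev cannot be dropped, and $\beta$ cannot be taken equal to one.

## 1 Introduction

Bagging (Breiman 1996) averages a learning algorithm over resamples of the training data. Friedman and Hall (2007) explained its success by splitting an estimator, defined through an optimization problem, into a linear and a nonlinear part. On their account bagging acts on the nonlinear part, so it helps when that part dominates.

Buja and Stuetzle (2000, 2006) examined this account for finite sums of U-statistics. They found that bagging changes the variance only at order $N^{-2}$, in either direction, and leaves each higher order term almost intact. For arbitrary statistics the account therefore fails: a degenerate U-statistic of order two has no linear part, yet bagging does not lower the order of its variance.

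We show that a qualitative form of the account holds for the estimators that Friedman and Hall had in mind, those that *minimize an empirical loss*. Unless single observations have high leverage, such an estimator cannot behave like a degenerate U-statistic of low order. If its linear term is negligible, then so is its term of every fixed order, and bagging removes the terms of high order. We assume no smoothness, convexity or identifiability in the parameter, and no bound on the dimension. The result covers best subset selection, optimal trees, low rank models and globally trained networks. It does not cover greedy fitting, and it says nothing about bias.

Bühlmann and Yu (2002) compute the effect of bagging on indicators and stumps. Patil, Du and Kuchibhotla (2022) and Koriyama *et al.* (2024) obtain exact risks for convex regression estimators in high dimensional linear models. The damping of high order terms by subsampling follows from the Hoeffding decomposition (see Su *et al.* 2026). That calculation does not say at which orders the variance of a learner lies, which is the question addressed here.

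The closest mathematical relatives are the noise sensitivity theorem of Benjamini, Kalai and Schramm (1999), its quantitative form (Keller and Kindler 2013), and Chatterjee's (2008) work on chaos of Gaussian maximizers. Hypercontractivity, the main tool in that area, is not available on a general sample space. We use instead the fact that an optimal value is a convex function of the empirical measure. De, Nadimpalli and Servedio (2021) put forward the related idea that, under convexity, coefficients of degree two play the role of influences.

## 2 Resampling for Empirical Risk Minimizers

Let $Z_1,\dots,Z_N$ be i.i.d. with $N\ge3$, and let $Z$ be an independent test observation. For a function $f$ put $|f|^2=\mathbf E f(Z)^2$. The variance of a random function $f$ is $\mathrm{Var}(f)=\mathbf E|f-\mathbf Ef|^2$.

Let $W=(W_1,\dots,W_N)$ count the multiplicities in a resample of size $M=\alpha N$. Following Buja and Stuetzle, put $g=N/M$ for sampling with replacement and $g=N/M-1$ for sampling without. We assume throughout that $g_0\le g\le 1/g_0$ for a fixed $g_0>0$.

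The learner returns

$$\hat\theta_W\in\arg\min_\theta\Big\{\sum_iW_i\,\ell(\theta,Z_i)+\mathrm{pen}(\theta)\Big\}.$$

The minimum is assumed finite and attained. The minimizer is a measurable function of the unordered resample and, possibly, of an independent random seed. The symbol $\mathbf E_W$ averages over both $W$ and the seed.

We assume $|\ell(\theta,\cdot)|<\infty$. Moving a function of $\theta$ into the penalty, we may also assume $\mathbf E\,\ell(\theta,Z)=0$ for each $\theta$.

A fit is represented by its loss function $L_W=\ell(\hat\theta_W,\cdot)$. Section 5 translates the results to prediction rules. The bagged fit, and its in-bag and out-of-bag versions for observation $i$, are

$$L^{bag}=\mathbf E_W[L_W],\qquad L_i^{in}=\alpha^{-1}\mathbf E_W[W_iL_W],\qquad L_i^{out}=\mathbf E_W[L_W\mid W_i=0].$$

We use three quantities, all assumed finite:

$$V=\mathrm{Var}(L_W),\qquad \mathrm{Lin}=N\,\mathrm{Var}\big(\mathbf E[L^{bag}\mid Z_1]\big),\qquad \mathrm{Lev}=\mathbf E\big(L_1^{out}(Z_1)-L_1^{in}(Z_1)\big)^2 .$$

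- $V$ is the variance of one member of the ensemble, over data and resample. Without replacement it is the variance of the raw learner at sample size $M$.
- Lin is the variance of the linear part, or Hájek projection, of the bagged fit.
- Lev measures leverage, that is, how much an observation lowers its own loss by entering the resample.

The Hoeffding decomposition writes $L^{bag}$ as a constant plus orthogonal degenerate U-statistics of orders $j\ge1$. Denote their variances by $u_j$, so that $\mathrm{Var}(L^{bag})=\sum_ju_j$ and $\mathrm{Lin}=u_1$.

The following facts hold for any learner. The first is standard, and the second is a stability bound of the kind proved by Soloff, Barber and Willett (2023).

**Proposition 1:** *There are $q<1$ and $C$, depending only on $g_0$, such that*

$$\sum_{j\ge j_0}u_j\le q^{j_0}V\quad(j_0\geq 1),\qquad \mathbf E|L_1^{in}-L^{bag}|^2+\mathbf E|L_1^{out}-L^{bag}|^2\le CV/N .$$

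The proof is in the appendix, Section A6.

## 3 Optimal Values as Sums of U-Statistics

The low orders are controlled by an inequality that does not involve resampling. Let $\mathbf Z=(Z_1,\dots,Z_n)$ have independent coordinates in arbitrary spaces. Let $\Phi(\mathbf Z)$ be real and square integrable. Suppose there are measurable functions $h_i$ such that

$$\Phi(\mathbf z')\ \ge\ \Phi(\mathbf z)+\sum_i\big(h_i(\mathbf z;z_i')-h_i(\mathbf z;z_i)\big)\qquad\text{for all }\mathbf z,\mathbf z'. \tag{1}$$

Every attained maximum of additive criteria satisfies (1): evaluate the criterion for $\mathbf z'$ at the maximizer for $\mathbf z$.

Let $e_i\ge0$ be the slack in (1) when $\mathbf z=\mathbf Z$ and $\mathbf z'$ replaces $Z_i$ by an independent copy. This is the gain from refitting after one replacement. Put $\lambda=\sum_i\mathbf Ee_i^2$, and let $\phi_k$ be the variance of the Hoeffding term of order $k$ of $\Phi$.

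**Proposition 2:** *Assume (1), and let $w\ge\sum_{k\ge2}k\phi_k$ be positive. There are absolute constants $C,c>0$ such that*

$$\phi_k\le C^k\,w\left(\frac{\phi_2+\lambda\log^2(en)}{w}\right)^{c}\qquad\text{for all }k\ge3.$$

The proof occupies Sections A1–A5 and has three ingredients.

- Condition (1) makes a smoothed matrix of second differences of $\Phi$ nearly positive semidefinite. Such a matrix is small in any direction in which its mean is small.
- The second differences of the term of order $k$ are large in the directions singled out by a Gram matrix of its kernel.
- That Gram matrix depends on the whole sample. However, the $(i,j)$ entry of its regularized square root depends essentially on observations $i$ and $j$ alone. The relevant mean is therefore controlled by $\phi_2$.

## 4 Variance

The bagged loss function is approximately the derivative of the bagged optimal value. Applying Proposition 2 to that value gives the main result.

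**Proposition 3:** *In the setting of Section 2 there are $C$ and $\beta\in(0,1)$, depending only on $g_0$, such that*

$$\mathrm{Lin}\ \le\ \mathrm{Var}(L^{bag})\ \le\ C\,V^{1-\beta}\Big(\mathrm{Lin}+\big(\mathrm{Lev}+V/N\big)\log^2N\Big)^{\beta},$$

*for sampling with and without replacement. In particular, along any sequence of problems with $N\to\infty$ and $\mathrm{Lev}\cdot\log^2N=o(V)$,*

$$\mathrm{Var}(L^{bag})=o(V)\quad\Longleftrightarrow\quad \mathrm{Lin}=o(V).$$

The proof is in Section A6. The model, the loss and the distribution may all change with $N$.

For bounded losses the leverage is controlled by a familiar quantity. Let $\mathrm{Opt}=-\mathbf E\,M^{-1}\sum_iW_iL_W(Z_i)$ be the optimism of one fit, that is, its expected test loss minus its expected training loss. If $|\ell(\theta,z)-\ell(\theta',z)|\le b$ for all $\theta,\theta',z$, then

$$\mathrm{Lev}\le4b\,\mathrm{Opt}+CV/N. \tag{2}$$

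This is proved in Section A7.

## 5 Classification and Regression

Let $Z=(X,Y)$, let $f_W$ be the fitted prediction rule, and put $f^{bag}=\mathbf E_Wf_W$. Define $V_f$ and $\mathrm{Lin}_f$ like $V$ and Lin, with $f$ in place of $L$.

**Corollary 4:** *Let $Y=\pm1$ with $\mathbf E\,\mathrm{Var}(Y\mid X)\ge\nu>0$. Let $f_W$ minimize the number of errors on the resample, plus any penalty, over a class of $\pm1$-valued rules of VC dimension at most $d$, where $d\ge1$. Then*

$$\mathrm{Lin}_f\ \le\ \mathrm{Var}(f^{bag})\ \le\ C\,V_f^{1-\beta}\Big(\mathrm{Lin}_f+\frac{d\log^5N}{N}\Big)^{\beta},$$

*where $\beta>0$ depends only on $g_0$, and $C$ only on $g_0$ and $\nu$.*

Suppose that the classifier is unstable, in the sense that $V_f$ is of larger order than $d\log^5N/N$. Then the linear part alone decides whether bagging changes the order of its variance.

**Corollary 5:** *Let $f_W$ be a penalized least squares fit. Suppose that $Y$ and all rules in the model take values in $[-1,1]$, and that $\mathrm{Var}(Y\mid X)\ge\nu>0$. Put $Q=\mathbf E\big((f_W-\mathbf Ef_W)(X)\big)^4$. Then*

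$$\mathrm{Lin}_f\ \le\ \mathrm{Var}(f^{bag})\ \le\ C\,V_f^{1-\beta}\Big(\mathrm{Lin}_f+Q+(\mathrm{Lev}+V_f/N)\log^2N\Big)^{\beta},$$

*with constants as in Corollary 4.*

Neither corollary requires the model to be correct. The proofs are in Section A7.

## 6 Examples

**A change of order.** Let $X$ be a uniformly chosen entry of a $p\times p$ table, and $Y$ an independent fair sign. Let $\mathcal F$ be any class of sign matrices that is invariant under permuting and negating rows and columns. Minimize the number of errors, breaking ties uniformly. By symmetry a single fit has variance one at every sample size.

If $x\ne X_1$, some row or column contains $x$ but not $X_1$. Negating it shows that $\mathbf E[f^{bag}(x)\mid Z_1]=0$. By the remaining symmetries $\mathrm{Lin}_f=Na^2/p^2$, where $a=\mathbf E[Y_1f^{bag}(X_1)]$. Moreover,

$$|a|\le\mathbf E\max_{f\in\mathcal F}N^{-1}\sum_iY_if(X_i)\le(2\log|\mathcal F|/N)^{1/2}.$$

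Corollary 4 gives

$$\mathrm{Var}(f^{bag})\le C\Big(\frac{\log|\mathcal F|}{p^2}+\frac{\log|\mathcal F|\,\log^5N}{N}\Big)^\beta .$$

For sign matrices of rank one and $N=p^2$, bagging thus lowers the variance from one to a negative power of $N$. No analysis of the minimizer was needed.

**The exponent is less than one.** Let $Z$ be standard normal, $\theta\in\{0,1\}$ and $\ell(\theta,z)=-\theta z$. Choose the penalty so that $\hat\theta_W$ is the indicator of $\sum W_iZ_i>a\alpha\sqrt{N(1+g)}$. Let $N\to\infty$ with $a$ and $g$ fixed. Proposition 1 and Cauchy–Schwarz give $\mathrm{Lev}=O(N^{-1/2})$.

Two members of the ensemble become indicators that two standard normals with correlation $1/(1+g)$ exceed $a$. Up to factors $e^{o(a^2)}$ as $a\to\infty$, the limits of $V$, Lin and $\mathrm{Var}(L^{bag})$ are

$$e^{-a^2/2},\qquad e^{-a^2},\qquad e^{-a^2(1+g)/(2+g)} .$$

Hence $\beta\le g/(g+2)$ in Proposition 3, for both sampling modes. In particular the bagged variance need not be comparable to Lin.

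**Leverage cannot be ignored.** Let $X$ be standard normal in $\mathbb R^2$, let $Y$ be an independent fair sign, and allow all classifiers. Put $(S_1,S_2)=\sum W_iX_i$. One minimizer reproduces the labels in the resample and predicts $\mathrm{sign}(S_1S_2)$ everywhere else. It has $V=1$ and $\mathrm{Lin}=O(1/N)$, but

$$\mathrm{Var}(L^{bag})\to\Big(\frac2\pi\arcsin\frac1{1+g}\Big)^2>0.$$

An interpolating learner can thus imitate a degenerate statistic.

## 7 Conclusions

The accounts of Friedman and Hall and of Buja and Stuetzle fit together. Bagging does little to a U-statistic of low order. But an empirical risk minimizer with small leverage cannot have a substantial term of low order without having a substantial linear term. For these learners, a dominant nonlinear part is exactly the condition under which bagging reduces the order of the variance.

We have not determined the best exponent $\beta$, or whether the factor $\log^2N$ is needed. The proof uses global optimality through (1), so greedy algorithms such as CART require a different argument.

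## Appendix

The constants $C,c>0$ may change from line to line. In Sections A1–A5 they are absolute.

### A1. Notation and Matrix Inequalities

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $|\cdot|_p$ for the Schatten norm. For random objects, $\|\cdot\|_p=(\mathbf E|\cdot|_p^p)^{1/p}$ and $\|\cdot\|=\|\cdot\|_2$. The semidefinite order is $\preceq$. The symbol $\gamma$ denotes a standard normal variable or vector, and $\varepsilon$ denotes independent fair signs.

The indices of a tensor are called *legs*. The *marginal* on a set of legs is $YY^T$, where $Y$ is the tensor written as a matrix with those legs as rows. The partial trace over leg 0 is $\mathrm{tr}_0$.

Facts (a)–(c) below are elementary cases of the noncommutative Khintchine inequalities and of K-convexity. Fact (f) is a form of monogamy of entanglement.

**(a)** $\ \mathbf E|\sum\gamma_aY_a|_4^4\le|\sum Y_aY_a^T|^2+2|\sum Y_a^TY_a|^2$.

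Expand into the three Gaussian pairings and apply Cauchy–Schwarz to the crossing one.

**(b)** *The projection of a matrix function $Y(\gamma)$ onto its linear part has norm at most $3^{1/4}$ for $\|\cdot\|_{4/3}$.*

Let $Y_a=\mathbf E[\psi_aY]$ with orthonormal scalar $\psi_a$. Bessel's inequality gives $\sum Y_aY_a^T\preceq\mathbf EYY^T$. Hence $|\sum Y_aY_a^T|^2\le\|Y\|_4^4$, and likewise for the transposes. With (a) this proves the claim for $\|\cdot\|_4$. Duality gives it for $\|\cdot\|_{4/3}$.

**(c)** *For scalar $\gamma$ and $\varepsilon$, $\ \|A+\gamma B/2\|_{4/3}\le\|A+\varepsilon B\|_{4/3}$.*

Given $Y(\gamma)$, put $Y_0=\mathbf EY$ and $Y_1=\mathbf E\gamma Y$. Expansion and the two Bessel bounds in (b) give

$$\|Y_0+\varepsilon Y_1/2\|_4^4\le|Y_0|_4^4+|Y_1|_4^4+|Y_0^TY_1|^2+|Y_0Y_1^T|^2\le\|Y\|_4^4 .$$

Since $\mathbf E\langle A+\gamma B/2,Y\rangle=\mathbf E\langle A+\varepsilon B,Y_0+\varepsilon Y_1/2\rangle$, duality finishes the proof.

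**(d)** *For random $D,G\succeq0$, $\ \|DG\|_{4/3}\le(\mathbf E\,\mathrm{tr}\,D^2G)^{1/2}\|G\|^{1/2}$.*

This is Hölder's inequality for the product $DG^{1/2}\cdot G^{1/2}$.

**(e)** *If $R\succ0$ and $0\preceq A\preceq R^2$, then $|R-(R^2-A)^{1/2}|\le|R^{-1/2}AR^{-1/2}|$.*

The difference $E=R-(R^2-A)^{1/2}$ satisfies $0\preceq E\preceq R$ and $A=RE+ER-E^2$. Therefore

$$\langle R^{-1/2}AR^{-1/2},E\rangle\ge2\,\mathrm{tr}(R^{1/2}ER^{-1/2}E)-|E|^2\ge|E|^2 .$$

The last step uses $x+1/x\ge2$ in an eigenbasis of $R$. Now apply Cauchy–Schwarz.

**(f)** *For $a=1,\dots,r$ let $\Pi_a$ be an orthogonal projection acting on legs $(0,a)$, with $\mathrm{tr}_0\Pi_a\preceq\mu_aI$. Then $|\Pi_a\Pi_b|_\infty\le\sqrt{\mu_a\mu_b}$ for $a\ne b$, and $\sum\Pi_a\preceq(1+\sum\mu_a)I$.*

Regard orthonormal bases of the two ranges as matrices $A_i$ and $B_j$ with leg 0 as rows. Then $\sum A_i^TA_i\preceq\mu_aI$ and $\sum B_j^TB_j\preceq\mu_bI$. On legs $(0,a,b)$, vectors in the two ranges have the form $x=\sum A_i\otimes x_i$ and $y=\sum B_j\otimes y_j$. They satisfy

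$$\langle x,y\rangle=\sum_{i,j}\langle A_iy_j,B_jx_i\rangle\le\sqrt{\mu_a\mu_b}\,|x||y|.$$

Further legs do not change the operator norm. For $v_a$ in the range of $\Pi_a$ it follows that $|\sum v_a|^2\le(1+\sum\mu_a)\sum|v_a|^2$. This is equivalent to the second claim.

### A2. Approximate Convexity on the Cube

Let $F=\sum_J\hat F(J)\varepsilon_J$ be a function on $\{\pm1\}^n$, where $\varepsilon_J=\prod_{i\in J}\varepsilon_i$. Its discrete gradient $\partial F$ has components $\sum_{J\ni i}\hat F(J)\varepsilon_{J\setminus i}$. Let $B$ be the symmetric matrix with zero diagonal and $B_{ij}=\hat F(\{i,j\})$. Write $B=B^+-B^-$ for its positive and negative parts.

**Lemma 6:** *Suppose that $F(\varepsilon')\ge F(\varepsilon)+\langle v(\varepsilon),\varepsilon'-\varepsilon\rangle$ for all $\varepsilon,\varepsilon'$. Put $\lambda_F=\|v-\partial F\|^2$ and $w_F=\|\partial F-\mathbf E\partial F\|^2$. Then*

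$$|B^-|^2\le C\log(en)\sqrt{\lambda_Fw_F}.$$

*Proof.* Since $|B|^2\le w_F$, we may assume $\lambda_F<w_F$. Let $P$ be an orthogonal projection of rank $r$, and put $\sigma_i^2=P_{ii}$. Fix $0<t\le1/2$ and put $s^2=2t-t^2$. For independent standard normal vectors $\xi$ and $\gamma$, the vector $\xi'=\xi-tP\xi+sP\gamma$ is again standard normal.

Let $\varepsilon$ and $\varepsilon'$ be the signs of $\xi$ and $\xi'$, and put $d=\mathbf E[\varepsilon'-\varepsilon\mid\varepsilon]$. Since $\mathbf EF(\varepsilon')=\mathbf EF(\varepsilon)$, the hypothesis gives $\mathbf E\langle v,d\rangle\le0$.

We now expand $d$. If $\sigma_i=0$, then $d_i=0$. Otherwise coordinate $i$ changes sign exactly when $\eta_i<t\varepsilon_i\zeta_i$, where

$$\zeta_i=\sum_{j\ne i}P_{ij}\xi_j,\qquad \eta_i=(1-t\sigma_i^2)|\xi_i|+s\varepsilon_i(P\gamma)_i .$$

The variable $\zeta_i$ is normal with variance at most $\sigma_i^2$. The variable $\eta_i$ is independent of $(\varepsilon,\zeta_i)$, and $\Pr(\eta_i<0)\le Cs\sigma_i$.

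The density of $\eta_i$ is a bounded density convolved with a normal density, so its derivative is bounded by $C/(s\sigma_i)$. By symmetry its value at zero is that of a centered normal density with variance $(1-t\sigma_i^2)^2+s^2\sigma_i^2=1+O(t^2)$. A Taylor expansion of the distribution function of $\eta_i$, together with $\mathbf E[\xi_j\mid\varepsilon]=\sqrt{2/\pi}\,\varepsilon_j$, yields

$$d_i=-a_i\varepsilon_i-\frac{2t}{\pi}\sum_{j\ne i}P_{ij}\varepsilon_j+R_i,\qquad 0\le a_i\le C\sqrt t\,\sigma_i,\quad\|R_i\|\le Ct^{3/2}\sigma_i .$$

Here $a_i$ is constant, and $\mathbf ER_i=0$ because $\mathbf Ed_i=0$.

Since $\sum\sigma_i^2=r$, we have $\|d\|\le C\sqrt{tr}$. Thus $\mathbf E\langle\partial F,d\rangle\le\mathbf E\langle\partial F-v,d\rangle\le C\sqrt{\lambda_Ftr}$. The component $\partial_iF$ does not involve $\varepsilon_i$, so the expansion of $d$ gives

$$-\mathrm{tr}(PB)\le C\sqrt r\,\big(\sqrt{\lambda_F/t}+\sqrt{tw_F}\big).$$

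Take $t=\frac12\sqrt{\lambda_F/w_F}$, or let $t\to0$ if $\lambda_F=0$. Let $P$ project on the $r$ lowest eigenvectors of $B$. The $r$th largest eigenvalue of $B^-$ is then at most $Cr^{-1/2}(\lambda_Fw_F)^{1/4}$. Sum the squares over $r$. ∎

### A3. Second Differences of a Symmetric Form

**Lemma 7:** *Let $T$ be a symmetric tensor of order $k=m+2\ge3$ that vanishes when two indices coincide. Let $\rho$ be its marginal on one leg. Let $H_T(\varepsilon)$ be the matrix obtained by contracting $m$ legs with $\varepsilon$ and dividing by $\sqrt{m!}$. Then*

$$\|\rho^{1/4}H_T(\varepsilon)\|_{4/3}^{4/3}\ge C^{-k}|T|^2 .$$

We contract one leg at a time. Each contraction can concentrate essentially only one other leg on a small subspace, and that leg is contracted next. The scheme is modelled on the construction of pendant pairs for symmetric submodular functions (Queyranne 1998).

*Proof.* **Step 1: Gaussian form.** Assume $|T|=1$. Apply (c) to one coordinate at a time. At the cost of a factor $C^k$, this replaces $\varepsilon$ by a standard normal vector $z$. We may then restrict every leg to the range of $\rho$.

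For $s\ge0$ put $\tau_s=4^{-s}$. Let $P_s$ project on the eigenvectors of $\rho$ with eigenvalues in $(\tau_s/4,\tau_s]$. We call the ranges of the $P_s$ *blocks*, and we put $D=\sum\tau_s^{1/4}P_s$.

For any symmetric tensor $X$ of order $r\ge2$, let $H_X(z)$ be its contraction with the Hermite tensor of degree $r-2$, divided by $\sqrt{(r-2)!}$. This agrees with the earlier definition when $X=T$. Put

$$\mathcal N(X)=\mathbf E_z|DH_X(z)|_{4/3}^{4/3}.$$

Since $D^2\preceq2\rho^{1/2}$, it suffices to show that $\mathcal N(T)\ge C^{-k}$.

Let $S$ be an orthogonal projection that commutes with all $P_s$, and put $\bar S=I-S$. Define

$$X^S=\big((\bar S+\sqrt r\,S)\otimes\bar S^{\otimes(r-1)}\big)X .$$

Its first leg is called leg 0, and $X^S(\gamma)$ denotes the contraction of that leg with $\gamma$. We claim that for $r\ge3$,

$$\mathbf E_\gamma\,\mathcal N(X^S(\gamma))\le C\,\mathcal N(X). \tag{3}$$

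Indeed, for an independent standard normal $z'$, the vector $z=\sqrt{1-1/r}\,\bar Sz'+(r^{-1/2}\bar S+S)\gamma$ is standard normal. By the addition formula for Hermite polynomials, the part of $\bar SH_X(z)\bar S$ that is linear in $\gamma$ equals

$$\sqrt{(r-2)/r}\,(1-1/r)^{(r-3)/2}\,H_{X^S(\gamma)}(z').$$

The coefficient is at least $(3e)^{-1/2}$, and $\bar S$ commutes with $D$. So (3) follows from (b).

**Step 2: The effect of one contraction.** Let $U$ have a leg 0 and $r$ further legs in which it is symmetric. Write $\rho(U)$ for the marginal on one of these, and put

$$\Theta(U)=\sum_s\tau_s^{-1}P_s\,\rho(U)P_s,\qquad p(U)=r\,\mathrm{tr}\big(\rho(U)\,\Theta(U)^{1/4}\big).$$

We use $\rho(X)$ and $\Theta(X)$ in the same way for fully symmetric $X$.

Let $r\ge2$ and $X=U(\gamma)$. Let $S^u$ be the spectral projection of $\Theta(X)$ for the interval $(u,\infty)$. We claim that for every $t>0$, with $S=S^t$,

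$$\mathbf E|X^S|^2\ge\tfrac34|U|^2-C_1t^{-1/4}p(U),\qquad \mathbf E\,p(X^S)\le C_1\big(t^{1/4}|U|^2+p(U)\big). \tag{4}$$

Round the eigenvalues of $\Theta(U)$ up to integer powers of 8. Call the resulting eigenspaces within each block *cells*. The kernel carries no mass and can be ignored.

Fix $u>0$. On a cell $c$ with rounded eigenvalue $\vartheta_c$, let the operator $\mu$ act as the scalar $\mu_c=\min(1,\vartheta_c/u)^{1/3}$. A subscript $a$ on $\mu$ or $S^u$ means that the operator acts on leg $a$. Put

$$A_u=\mathbf E\sum_{a=1}^r|S^u_aX|^2,\qquad\Lambda_u=\sum_{a=1}^r\langle U,\mu_aU\rangle,\qquad\Gamma=\sqrt{A_u\Lambda_u}+\Lambda_u .$$

Since $1/3>1/4$,

$$\Lambda_u\le Cu^{-1/4}p(U),\qquad\int_0^\infty\Lambda_u\,d(u^{1/4})\le Cp(U). \tag{5}$$

*Splitting.* Let $Y$ be a nonrandom tensor whose legs include 0 and $a$. Call $Y$ *dominated on leg $a$* if its marginal on that leg, compressed to any cell, is $\preceq$ the compression of $\rho(U)$. For such a $Y$ we construct a projection $\Pi$ on legs $(0,a)$, commuting with the cell projections, such that

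$$\mathrm{tr}_0\Pi\preceq\mu,\qquad\mathbf E\big|S^u_a\big((I-\Pi)Y\big)(\gamma)\big|^2\le C\,\Gamma/r. \tag{6}$$

Let $Y_c$ be the part of $Y$ with leg $a$ in cell $c$. Domination gives $\sum\mu_c|Y_c|^2\le\Lambda_u/r$. On cells with $\mu_c=1$ take $\Pi=0$. These cells have total mass at most $\Lambda_u/r$, so they are harmless in (6).

For any other cell, in block $s$, the marginal of $Y_c$ on leg $a$ is $\preceq u\tau_s\mu_c^3I$. Let $\Pi_c$ be the spectral projection of its marginal on legs $(0,a)$ for eigenvalues above $u\tau_s\mu_c^2$. Then $\mathrm{tr}_0\Pi_c\preceq\mu_cI$. Put $\Pi=\sum\Pi_c$.

Write $Y_c'=((I-\Pi_c)Y_c)(\gamma)$ as a matrix with leg $a$ as rows. Both sums on the right of (a) have trace at most $|Y_c|^2$ and operator norm at most $u\tau_s\mu_c^2$. For the second sum, this is because marginals on complementary sets of legs have the same nonzero spectrum. Hence

$$\mathbf E|Y_c'|_4^4\le3u\tau_s\mu_c^2|Y_c|^2.$$

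Stack these matrices within block $s$ to form $Y_s'$. We have $|Y_s'|_4^2\le\sum_c|Y_c'|_4^2$, and $\sum_c\mu_c\le2$ within the block. By Cauchy–Schwarz,

$$\mathbf E|Y_s'|_4^4\le6u\tau_s\sum_c\mu_c|Y_c|^2 .$$

Finally, $|S^uY_s'|^2\le\mathrm{rank}(S^uP_s)^{1/2}|Y_s'|_4^2$, while the definition of $S^u$ gives $\mathbf E\sum_su\tau_s\,\mathrm{rank}(S^uP_s)\le A_u/r$. One more application of Cauchy–Schwarz proves (6).

*The expected number of concentrated legs.* Apply (6) to $U$ on each leg, obtaining projections $\Pi_a$. Fact (f), applied for each assignment of cells to legs, gives $\sum\Pi_a\preceq I+\sum\mu_a$. Thus $A_u\le2(|U|^2+\Lambda_u)+C\Gamma$, which implies

$$A_u\le C(|U|^2+\Lambda_u). \tag{7}$$

*Two concentrated legs.* Let $U'$ be the projection of $U$ on the spectral subspace $\{\sum_a\mu_a\le1\}$. Then $|U-U'|^2\le\Lambda_u$, and $U'$ is dominated on every leg. Now let $\Pi_a$ be the projections that (6) provides for $U'$.

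For each $b$, collect the tensors $2^{-1/2}\Pi_aU'$, $a\ne b$, into one tensor $Y^b$ with an extra leg indexed by $a$. By (f), $\sum_{a\ne b}\Pi_a\preceq2I$ on the cell assignments that occur in $U'$. So $Y^b$ is dominated on leg $b$.

Let $\Pi_b'$ be the projection that (6) provides for $Y^b$. The first part of (f) gives

$$|\Pi_b'Y^b|^2\le\langle Y^b,\mu_bY^b\rangle\le\Lambda_u/r.$$

Together with (6), this shows that $\mathbf E|S^u_bY^b(\gamma)|^2\le C\Gamma/r$.

Let $E$ be the spectral projection for $\{\sum_aS^u_a\ge2\}$, and let $E_a$ be that for $\{\sum_{b\ne a}S^u_b\ge1\}$. All these projections commute, and $E\preceq\sum_aS^u_aE_a$. In the $a$th term, split $U'$ by $\Pi_a$. This gives

$$|EU'(\gamma)|^2\le2\sum_a\big|S^u_a((I-\Pi_a)U')(\gamma)\big|^2+4\sum_b|S^u_bY^b(\gamma)|^2 .$$

Using (7), we conclude that

$$\mathbf E|EX|^2\le C\Gamma\le\tfrac14|U|^2+C\Lambda_u. \tag{8}$$

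*Proof of (4).* Take $u=t$ in (8). By symmetry $|X^S|^2=|X|^2-|EX|^2$, so (5) gives the first inequality.

Symmetry also gives $\rho(X^S)\preceq\frac r{r-1}\bar S\rho(X)\bar S$. Since $A\mapsto\mathrm{tr}A^{5/4}$ is monotone,

$$\mathbf E\,p(X^S)\le Cr\,\mathbf E\,\mathrm{tr}\big(\rho(X)\min(\Theta(X),t)^{1/4}\big)=C\int_0^tA_u\,d(u^{1/4}).$$

The second inequality now follows from (5) and (7).

**Step 3: Iteration.** Start with $X_0=U_0=T$, which corresponds to $S=0$. Write $a_j=\mathbf E|U_j|^2$ and $p_j=\mathbf E\,p(U_j)$, so that $a_0=1$ and $p_0\le k$. For $j<m$, take independent vectors $\gamma_{j+1}$ and define

$$X_{j+1}=U_j(\gamma_{j+1}),\qquad U_{j+1}=X_{j+1}^S .$$

Here $S$ is as in (4), with threshold $t_{j+1}=(4C_1p_j/a_j)^4$.

By (4), $a_{j+1}\ge a_j/2$ and $p_{j+1}\le Cp_j$. Thus $a_m\ge2^{-m}$ and $t_m\le C^k$. By (3), $\mathbf E\,\mathcal N(X_m)\le C^k\mathcal N(T)$.

**Step 4: The last two legs.** The tensor $X_m$ is a symmetric matrix. Put $Y=\bar SX_m$, with $S$ from the last step. Then $|U_m|^2\le2|Y|^2$ and $|P_sY|_\infty^2\le t_m\tau_s$. Therefore

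$$|D^{-1}Y|_4^4=\Big|\sum_s2^sY^TP_sY\Big|^2\le2\sum_{s\le s'}2^{s+s'}t_m4^{-s'}|P_sY|^2\le4t_m|Y|^2 .$$

Apply Hölder's inequality to $|Y|^2=\langle D^{-1}Y,DX_m\rangle$. It gives $|Y|^2\le(4t_m)^{1/3}\mathcal N(X_m)$. Taking expectations, $2^{-m-1}\le C^k\mathcal N(T)$. ∎

### A4. Locality of the Gram Matrix

For a square matrix $G$ with columns $G_l$, define the seminorm

$$b(G)=\sup\Big\{\Big(\sum_l\langle G_l,q_l\rangle^2\Big)^{1/2}:\ \sum_lq_lq_l^T\preceq I\Big\}\ \le\ |G| .$$

It measures how far the columns point in separate directions. If $G\succeq0$, then $\langle G_l,q_l\rangle^2\le G_{ll}\,q_l^TGq_l$. Cauchy–Schwarz then gives

$$b(G)^2\le|\mathrm{diag}\,G|\,|G|\qquad(G\succeq0). \tag{9}$$

Also, if $Q_l\succeq0$ and $\sum Q_l\preceq I$, then

$$\sum_lG_l^TQ_lG_l\le b(G)^2. \tag{10}$$

To see this, take $q_l=Q_lG_l/(G_l^TQ_lG_l)^{1/2}$, for which $q_lq_l^T\preceq Q_l$.

**Lemma 8:** *Let $\omega_1,\dots,\omega_n$ be independent, and independent of $\varepsilon$. Let $T$ be a random tensor as in Lemma 7, with $\|T\|\le1$, whose entry $T_{i_1\dots i_k}$ depends only on $\omega_{i_1},\dots,\omega_{i_k}$. For $K\ge1$ put*

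$$R=(\rho+K^2\,\mathrm{diag}\,\rho)^{1/2}.$$

*Let $R^\circ$ be the off-diagonal part of $R$, and put $\bar R_{ij}=\mathbf E[R^\circ_{ij}\mid\omega_i,\omega_j]$. Then $\|\bar R\|\le1$ and*

$$\|R^\circ-\bar R\|\le2kK\,\|b(H_T(\varepsilon))\|+1/K .$$

*Proof.* The square root is operator monotone, so $R_{ii}\ge K\sqrt{\rho_{ii}}$. Since $|R|^2=(1+K^2)|T|^2$, we get $|R^\circ|\le|T|$. This proves the first claim.

Write $\tilde A=A+K^2\,\mathrm{diag}\,A$ for any matrix $A$. Let $T_l$ be the $n\times n^m$ matrix obtained by fixing one index of $T$ at $l$. The summation tuples that contain $l$ contribute $A_l=(k-1)T_lT_l^T$ to $\rho$. We have $\sum_lA_l=(k-1)\rho$ and $(A_l)_{ll}=0$.

We remove $\omega_l$ in two steps. Put $R_l'=(\tilde\rho-\tilde A_l)^{1/2}$. Then delete row and column $l$ from $\tilde\rho-\tilde A_l$, and call the square root of the result $R_l''$. This last matrix does not depend on $\omega_l$. We treat all three roots as invertible; otherwise add $\eta I$ to $\tilde\rho$ and let $\eta\downarrow0$.

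For the first step put $Q_l=R^{-1}\tilde A_lR^{-1}$. Up to scaling, this is the "pretty good measurement" of quantum information theory. We have $\sum Q_l\preceq(k-1)I$, and hence $\sum\tilde Q_l\preceq(k-1)(1+K^2)I$. Also $T_lT_l^T$ is the second moment matrix, over $\varepsilon$, of column $l$ of $H_T(\varepsilon)$. By (e) and (10),

$$\sum_l|R-R_l'|^2\le\sum_l\mathrm{tr}(\tilde A_lQ_l)=\sum_l\mathrm{tr}(A_l\tilde Q_l)\le2k^2K^2\,\mathbf E_\varepsilon\,b(H_T(\varepsilon))^2 .$$

For the second step fix $l$ and drop it from the notation for the roots. Let $R_-'$ be $R'$ without row and column $l$. Let $\sigma$ be column $l$ of $R'$ without its diagonal entry. Then $(R'')^2=(R_-')^2+\sigma\sigma^T$. By (e) and the Schur complement formula,

$$|R''-R_-'|\le\sigma^T(R'')^{-1}\sigma\le\sigma^T(R_-')^{-1}\sigma=R'_{ll}-1/\big((R')^{-1}\big)_{ll}.$$

We have $R'_{ll}\le\sqrt{(1+K^2)\rho_{ll}}$. Moreover $R'\succeq K\,(\mathrm{diag}(\rho-A_l))^{1/2}$, so $1/((R')^{-1})_{ll}\ge K\sqrt{\rho_{ll}}$. Thus

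$$|R''-R_-'|^2\le\rho_{ll}/(4K^2).$$

The Efron–Stein inequality bounds $\mathbf E(R_{ij}-\bar R_{ij})^2$, for $i\ne j$, by $\sum_{l\ne i,j}\mathbf E\big(R_{ij}-(R_l'')_{ij}\big)^2$. Sum over $i\ne j$ and combine the two steps. ∎

### A5. Proof of Proposition 2

Scale so that $w=1$, and let $\delta\ge\phi_2+\lambda\log^2(en)$ be positive. We may assume $\delta\le1$. We must show that $\phi_k\le C^k\delta^c$.

**A family of matrices.** Let $\omega_i=(Z_i^+,Z_i^-)$ be two independent copies of $Z_i$. Let $\mathbf Z^\varepsilon$ select one member of each pair. Write the Hoeffding decomposition as $\Phi=\sum_J\Phi_J$, and expand each term in the signs:

$$\Phi_J(\mathbf Z^\varepsilon)=\sum_{J'\subset J}\varepsilon_{J'}\,\Phi_{J,J'}(\omega).$$

By degeneracy, coefficients with different $J$ are orthogonal, and $\|\Phi_{J,J'}\|^2=2^{-|J|}\|\Phi_J\|^2$. Define a symmetric matrix with zero diagonal by

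$$G(x,y)_{ij}=\sum_{J\supset J'\supset\{i,j\}}x^{|J'|-2}\,y^{|J\setminus J'|}\,\varepsilon_{J'\setminus\{i,j\}}\,\Phi_{J,J'} .$$

For complex $x,y$ of modulus at most $3/4$,

$$\|G(x,y)\|^2=\sum_{l\ge2}l(l-1)2^{-l}(|x|^2+|y|^2)^{l-2}\phi_l\le C. \tag{11}$$

Let $T$ be the tensor of order $k$ with entry $\Phi_{J,J}/\sqrt{k!}$ at each ordering of a $k$-set $J$, and zero elsewhere. Then $\|T\|^2=2^{-k}\phi_k\le1$. The coefficient of $x^{k-2}y^0$ in $G$ is $\sqrt{k(k-1)}\,H_T(\varepsilon)$.

**Extraction.** Let $\mathcal R=[0,\frac18]\times[\frac14,\frac12]$. Let $\mathcal S$ be a seminorm on random matrices with $\mathcal S\le\|\cdot\|$. We claim that

$$\sup_{\mathcal R}\mathcal S(G(x,y))\le\eta\quad\Longrightarrow\quad\mathcal S(H_T)\le C^k\eta^{c}. \tag{12}$$

By Hahn–Banach, some linear functional bounded by $\mathcal S$ takes the value $\mathcal S(H_T)$ at $H_T$. Applied to $G$, it gives a scalar polynomial in $(x,y)$. This polynomial is bounded by $\eta$ on $\mathcal R$, and by $C$ on the polydisc in (11).

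The two-constants theorem says that a function analytic and bounded by 1 on the disc of radius $3/4$, and bounded by $\eta$ on a fixed segment inside it, is bounded by $\eta^c$ on the disc of radius $1/2$. Apply it first in $x$ and then in $y$. Cauchy's estimate for the coefficient gives (12).

**Near positivity.** Fix $(x,y)\in\mathcal R$. Independently assign each coordinate $i$ one of four states:

- free, with probability $1/8$;
- frozen at $Z_i^{\varepsilon_i}$, with probability $x$;
- frozen at a member of $\omega_i$ chosen by a new fair sign, with probability $y-x-1/8$;
- frozen at a new independent copy of $Z_i$, with probability $1-y$.

Let $F$ be $\Phi$ as a function of the signs that select the free coordinates from their pairs. By (1), Lemma 6 applies with $v_i=\frac12\big(h_i(\mathbf z;Z_i^+)-h_i(\mathbf z;Z_i^-)\big)$, where $\mathbf z$ is the current configuration.

That configuration has the law of $\mathbf Z$, and $|v_i-\partial_iF|$ is half the slack $e_i$. Hence $\mathbf E\lambda_F\le\lambda$. The Hoeffding terms of order one contribute only a constant to $\partial F$, so $\mathbf Ew_F\le\sum_{l\ge2}l\phi_l\le1$.

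Pad the matrix $B$ of Lemma 6 with zeros outside the free coordinates. Averaging one coordinate at a time shows that

$$\mathbf E[B\mid\omega,\varepsilon]=G(x,y)/64.$$

Put $G^\pm=64\,\mathbf E[B^\pm\mid\omega,\varepsilon]$. Lemma 6, Cauchy–Schwarz and (11) give

$$G=G^+-G^-,\qquad G^\pm\succeq0,\qquad\|G^-\|\le C\delta^{1/4},\qquad\|G^+\|\le C. \tag{13}$$

**First use of extraction.** The diagonal of $G$ is zero, so $\mathrm{diag}\,G^+=\mathrm{diag}\,G^-$. By (9) and (13), $\|b(G)\|\le C\delta^{1/8}$ on $\mathcal R$. Then (12) gives $\|b(H_T)\|\le C^k\delta^{c_1}$ for an absolute $c_1\in(0,1/4]$.

Apply Lemma 8 with $K=\delta^{-c_1/2}$. It yields

$$\|R^\circ-\bar R\|\le C^k\delta^{c_1/2}.$$

**Second use of extraction.** By degeneracy, $\mathbf E[G_{ij}\mid\omega_i,\omega_j]=\Phi_{\{i,j\},\{i,j\}}$. The matrix with these entries has squared norm $\phi_2/2$. Therefore

$$\mathbf E\,\mathrm{tr}(RG)=\mathbf E\langle\bar R,G\rangle+\mathbf E\langle R^\circ-\bar R,G\rangle\le\sqrt{\phi_2}+C^k\delta^{c_1/2}.$$

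Moreover $\mathbf E\,\mathrm{tr}(RG^-)\le\|R\|\,\|G^-\|\le CK\delta^{1/4}$. Since $\rho^{1/2}\preceq R$, it follows that

$$\mathbf E\,\mathrm{tr}(\rho^{1/2}G^\pm)\le C^k\delta^c.$$

By (d) and (13), $\|\rho^{1/4}G\|_{4/3}\le C^k\delta^c$ on $\mathcal R$.

The seminorm $G\mapsto\|\rho^{1/4}G\|_{4/3}$ is at most $\|G\|$, by Hölder's inequality and $\mathbf E\,\mathrm{tr}\,\rho\le1$. So (12) gives $\|\rho^{1/4}H_T\|_{4/3}\le C^k\delta^c$. Finally, apply Lemma 7 conditionally on $\omega$:

$$2^{-k}\phi_k=\mathbf E|T|^2\le C^k\|\rho^{1/4}H_T\|_{4/3}^{4/3}\le C^k\delta^c.\qquad∎$$

### A6. Proofs of Propositions 1 and 3

Constants may now depend on $g_0$.

**Proposition 1.** In both sampling modes the $W_i$ are negatively associated: increasing functions of disjoint sets of coordinates have nonpositive covariance (Joag-Dev and Proschan 1983). Also $\Pr(W_1>0)\le q<1$, with $q$ depending only on $g_0$. A set $J$ therefore lies in the resample with probability at most $q^{|J|}$.

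Given $W$, the Hoeffding term $(L_W)_J$ vanishes unless $J$ lies in the resample. By Cauchy–Schwarz,

$$\|(L^{bag})_J\|^2\le q^{|J|}\,\mathbf E_W\|(L_W)_J\|^2 .$$

Summing over $|J|\ge j_0$ proves the first claim.

The differences $L_i^{in}-L^{bag}$ and $L_i^{out}-L^{bag}$ have the form $\mathbf E_W[c_iL_W]$, with

$$c_i=W_i/\alpha-1\qquad\text{or}\qquad c_i=1_{\{W_i=0\}}/\Pr(W_i=0)-1 .$$

In each case the $c_i$ are centered and exchangeable, with nonpositive covariances. Their covariance matrix thus has norm at most $2\,\mathrm{Var}(c_1)\le C$. Bessel's inequality gives $\sum_i\|\mathbf E_W[c_iL_W]\|^2\le CV$, and the $N$ terms are equal. ∎

**Proposition 3.** The lower bound is $u_1\le\sum u_j$. For the upper bound put $\kappa=\mathrm{Lev}+V/N$ and $\delta=(\mathrm{Lin}+\kappa\log^2N)/V$. Since $\mathrm{Var}(L^{bag})\le V$, we may assume $V>0$ and $\delta\le1$. Define

$$\Phi=-\alpha^{-1}\,\mathbf E_W\min_\theta\Big\{\sum_iW_i\,\ell(\theta,Z_i)+\mathrm{pen}(\theta)\Big\}.$$

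It satisfies (1) with $h_i=-L_i^{in}$.

Let a prime denote replacement of $Z_1$ by an independent copy $Z_1'$. We drop the subscript 1 from $L^{in}$ and $L^{out}$. Applying (1) in both directions gives

$$L^{in}(Z_1)-L^{in}(Z_1')\ \le\ \Phi'-\Phi\ \le\ (L^{in})'(Z_1)-(L^{in})'(Z_1'). \tag{14}$$

The function $L^{out}$ depends on neither $Z_1$ nor $Z_1'$. By Proposition 1 and the definition of Lev, both ends of (14) are within $C\sqrt\kappa$ of $L^{out}(Z_1)-L^{out}(Z_1')$ in root mean square. Hence $\lambda\le CN\kappa$. Also $\Phi$ is square integrable, because all its one-coordinate differences are.

Averaging over $Z_1'$, and using that the loss is centered, we obtain

$$\big\|\,\mathbf E[\Phi\mid Z_2,\dots,Z_N]-\Phi-L^{out}(Z_1)\,\big\|\le C\sqrt\kappa .$$

We compare Hoeffding terms of order $j+1$. For $\mathbf E[\Phi\mid Z_2,\dots,Z_N]-\Phi$, this term has variance $(j+1)\phi_{j+1}/N$, by symmetry. For $L^{out}(Z_1)$, it has the same variance as the term of order $j$ of the random function $L^{out}$. Proposition 1 lets us replace $L^{out}$ by $L^{bag}$, and so

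$$\sum_{j\ge1}\Big(\sqrt{(j+1)\phi_{j+1}/N}-\sqrt{u_j}\Big)^2\le C\kappa .$$

In particular $\phi_2\le CN(\mathrm{Lin}+\kappa)$, and Proposition 2 applies with $w=CNV$. It gives $u_j\le C_2^j\,\delta^cV$ for all $j\ge1$, where $C_2\ge2$ and $c\le1$. With Proposition 1,

$$\mathrm{Var}(L^{bag})\le V\big(C_2^{j_0}\delta^c+q^{j_0}\big)\qquad\text{for every }j_0\ge1.$$

Take $j_0=1+\lfloor c\log(1/\delta)/\log(C_2/q)\rfloor$. Then $\mathrm{Var}(L^{bag})\le CV\delta^\beta$, with $\beta=c\log(1/q)/\log(C_2/q)$. ∎

### A7. Proofs of (2) and of the Corollaries

**Inequality (2).** Let $s$ be the right end of (14) minus the left end. Then $0\le s\le2b$.

Put $\Delta=L^{out}(Z_1)-L^{in}(Z_1)$, so that $\mathbf E\Delta=\mathrm{Opt}$ and $\mathbf E\Delta^2=\mathrm{Lev}$. We have $s=\Delta+\Delta'+r$, where $r$ is the sum of two values of $L^{in}-L^{out}$ at independent test points. Thus $\mathbf Er=0$ and $\mathbf Er^2\le CV/N$. It follows that

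$$\mathbf Es^2\le2b\,\mathbf Es=4b\,\mathrm{Opt}.$$

Given $Z_2,\dots,Z_N$, the variables $\Delta$ and $\Delta'$ are i.i.d. Hence $2\,\mathrm{Lev}\le\mathbf E(\Delta+\Delta')^2\le2\,\mathbf Es^2+2\,\mathbf Er^2$. ∎

**Corollary 4.** Use the equivalent centered loss $\mathbf E[Yf(X)]-yf(x)$. It is linear in $f$, and for every real function $f$ its squared norm lies between $\nu|f|^2$ and $|f|^2$. Variances and linear parts of loss functions and of prediction rules are therefore comparable. It remains to bound Opt.

We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi 2005, Section 5.1). Take $n\le N$ observations and a class of sets of VC dimension at most $d$. With probability at least $1-N^{-2}$, the count in every set $A$ of the class differs from $n\Pr(A)$ by at most

$$C\Big(\sqrt{n\Pr(A)\,d\log N}+d\log N\Big).$$

Let $f'$ be an independent copy of $f_W$. Subtracting its centered loss does not change Opt. Before centering, the loss difference is twice the difference of two indicators, one for each set on which exactly one of the two rules errs. Given $f'$, these sets range over classes of VC dimension at most $d$. Their probabilities have expected sum $V_f/2$.

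Apply the deviation inequality to each layer $\{i:W_i\ge r\}$, whose size we call $n_r$. We have

$$\mathbf E\Big(\sum_r\sqrt{n_r}\Big)^2\le C\,\mathbf E\sum_iW_i^3\le CN,$$

and the expected number of nonempty layers is at most $C\log N$. Cauchy–Schwarz gives

$$\mathrm{Opt}\le C\Big(\sqrt{V_f\,d\log N/N}+d\log^2N/N\Big).$$

Put $x=d\log^5N/N$. If $\mathrm{Lin}_f+x>V_f$, the corollary is trivial. Otherwise (2) shows that the bracket in Proposition 3 is at most $C\sqrt{V_f(\mathrm{Lin}_f+x)}$. The corollary follows with $\beta/2$ in place of $\beta$. ∎

**Corollary 5.** Put $\bar f=\mathbf Ef_W$ and $\Delta=f_W-\bar f$. Up to a nonrandom function, $L_W$ is the centered version of

$$-2\,(y-\bar f(x))\,\Delta(x)+\Delta(x)^2 .$$

After centering, the first term is linear in $\Delta$ and has squared norm between $4\nu|\Delta|^2$ and $16|\Delta|^2$. The second term has mean squared norm at most $Q$, and $Q\le4V_f$. Hence

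$$V\le CV_f,\qquad\mathrm{Lin}\le C(\mathrm{Lin}_f+Q),\qquad\mathrm{Var}(f^{bag})\le C\big(\mathrm{Var}(L^{bag})+Q\big).$$

Proposition 3 and the bound $Q\le CV_f^{1-\beta}Q^\beta$ finish the proof. ∎
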